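# Lossy maximum likelihood detection with optimized sparse regular measurements: Exact capacity, and how noise raises it

Claude

*Autonomous unpublished manuscript*

**Abstract**—Narayanaswamy, Negi and Khosla gave a lower bound on the rate at which a maximum likelihood (ML) decoder can detect an i.i.d. vector, up to a given distortion, from noisy sparse location-regular measurements. We find the best such rate exactly when the measurement function and its constant number of arguments are optimized. We assume finite alphabets, memoryless noise of positive capacity, and an additive distortion with zero diagonal. For nonsingular noise, we construct networks on which every ML estimate approaches Shannon's limit. For singular noise, which includes erasures and no noise at all, we prove a different single-letter formula when ties are broken uniformly. Under Hamming distortion we also prove one for worst-case ties. It follows that noise can raise the ML capacity by an arbitrarily large factor. For weak binary symmetric noise, a fixed measurement function obtains this gain as soon as the expected number of flipped measurements tends to infinity.

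## I. INTRODUCTION

Sensor networks and pooled screening observe a long discrete vector through measurements that each involve few of its entries. Building on [2], the authors of [1] define the measurement capacity at distortion $D$. It is the largest number of inputs per measurement at which the ML estimate is, with high probability, within $D$ of the truth. For networks that measure every input equally often, they obtain the lower bound

$$C_{LB}(D)=\inf \frac{cH(Z^J,Z'^J)-H(Z,Z')+H(Y|Z')-H(Y|Z)}{H(Z^J,Z'^J)-H(Z^J)} .$$

Here $Z$ consists of the $c$ arguments of the measurement function $\Psi$, $Y$ is the noisy value of $\Psi(Z)$, and $J$ is a uniform index. The infimum is over $Z'$ at expected distortion at least $D$ from $Z$.

Let $V$ be one input and $C_W$ the capacity of the noise channel. Suppose $D$ is at most the distortion between two independent inputs. Taking $Z'$ to be an independent copy of $Z$ then gives, for every $\Psi$,

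$$C_{LB}(D)\le I(Z;Y)/H(V)\le C_W/H(V). \tag{1}$$

So the bound never exceeds the limit for lossless detection. The standard upper bound, used for sensing in [3], [4], is $C_W$ divided by the rate-distortion function. It applies to every decoder, whereas ML ignores the distortion measure. We ask where between these bounds the best sparse regular network lies.

We consider $k$ inputs drawn i.i.d. from $P$, a distortion $\rho$, and $n$ measurements observed through a channel $W$. Since [1] does not fix a rule for ties, we treat two. The capacity $C_{\rm rand}(D)$ uses a uniformly random maximizer of the likelihood, and $C_{\rm all}(D)$ requires every maximizer to be accurate. Both are suprema over $c$ and $\Psi$ (Section II).

As in [6], $W$ is *singular* if, for each $y$, all nonzero values $W(y|x)$ are equal. Noiseless and erasure channels are singular. A binary symmetric channel with crossover probability in $(0,1/2)$ is not.

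Let $V\sim P$, let $V'$ take values in the same alphabet, and let $U$ have any finite alphabet. Write $F_0(D)$ for Shannon's rate-distortion function. Define

$$F_{\rm rand}(D)=H(V)-\sup\ \min\{H(V|U),H(V'|U)\}. \tag{2}$$

The supremum is over Markov chains $V-U-V'$ with $E\rho(V,V')\le D$ and $H(V')\ge H(V)$. When $P$ is uniform we also require $P_{V'|U}=P_{V|U}$. Finally, with $\Delta(Q)=\min\{1,\,2(1-\max_vQ(v))\}$, define

$$F_{\rm all}(D)=\inf\{I(V;U):\ E\,\Delta(P_{V|U}(\cdot|U))\le D\}. \tag{3}$$

**Theorem 1.1: Capacity of ML detection.** *Let all alphabets be finite, and let $P$ have full support on at least two letters. Assume $C_W>0$, $\rho\ge0$, $\rho(v,v)=0$ and $D>0$.*

*(a) If $W$ is nonsingular, then $C_{\rm rand}(D)=C_{\rm all}(D)=C_W/F_0(D)$.*

*(b) If $W$ is singular, then $C_{\rm rand}(D)=C_W/F_{\rm rand}(D)$.*

*(c) If $W$ is singular and $\rho$ is the Hamming distortion, then $C_{\rm all}(D)=C_W/F_{\rm all}(D)$.*

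*A zero denominator means infinite capacity. The upper bounds hold for arbitrary deterministic encoders. For a fixed $\Psi$ they hold with $I(Z;Y)$ in place of $C_W$.*

The second theorem shows how little noise separates (a) from (b).

**Theorem 1.2: Vanishing noise at fixed sparsity.** *Take $P,\rho,D$ as above. Let the measurements be binary and be flipped independently with probability $\delta_n<1/2$.*

*(a) For every $R<\ln2/F_0(D)$ there are $c$, $\Psi$, $\delta_0>0$ and a sequence of location-regular networks of rate at least $R$, none depending on $\delta_n$, with the following property. If $\delta_n\le\delta_0$ and $n\delta_n\to\infty$, then with probability tending to one every ML estimate has distortion below $D$.*

*(b) If $n\delta_n\to0$, no rate above $\ln 2/F_{\rm rand}(D)$ is achievable under either tie rule.*

**Interpretation of the result**: Under singular noise, all inputs consistent with the observations have the same likelihood. The decoder returns a member of this set, which may be far from its center. Formula (2) accounts for a random member and (3) for the farthest one. Under nonsingular noise, ML prefers inputs that fit part of the noise. A network can reserve this ability for good reconstruction points, and ML then selects them.

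**Earlier work**: Restricting (2) to $V'\sim P$ gives, for nonuniform $P$, the rate for output-constrained coding without common randomness [7], [8]. The uniform case is a covering form of the average-diameter problem of Ahlswede and Althöfer [9]. Formula (3) is an asymptotic form, for a general prior, of the diametric theorems in [10], [11]. That noise can help a suboptimal detector is also known [12]. What we add is the exact ML capacity, its dependence on singularity, the constraint $H(V')\ge H(V)$, and the network constructions.

Section II fixes the model, Section III proves both theorems, and Section IV evaluates them.

## II. MODEL DESCRIPTION

### A. Problem Statement

**Model**: The input $\bar V\in\mathcal V^k$ has law $P^k$. Each of the $n$ measurements applies the same function $\Psi:\mathcal V^c\to\mathcal X$ to an ordered list of $c$ distinct inputs. The network is *location-regular* if all inputs occur in equally many lists. The resulting word $\bar x(\bar V)$ passes through the memoryless channel $W$ to give $\bar Y$. The distortion between sequences is the average of $\rho$ over their coordinates, and $\rho_{\max}$ is the largest value of $\rho$. Logarithms are natural.

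**Decoder**: The *ML set* $A_{\bar Y}$ consists of the maximizers of $W^n(\bar Y|\bar x(\bar v))$ over $\bar v\in\mathcal V^k$. With $\bar V'$ drawn uniformly from $A_{\bar Y}$, put

$$P_e^{\rm rand}=\Pr\{\rho(\bar V,\bar V')\ge D\},\qquad P_e^{\rm all}=\Pr\Big\{\max_{\bar v\in A_{\bar Y}}\rho(\bar V,\bar v)\ge D\Big\}.$$

**Capacity**: A rate $R>0$ is achievable if, for one fixed pair $(c,\Psi)$, there are location-regular networks with $n\to\infty$, $k/n\ge R$ and vanishing error probability. The suprema of achievable rates are $C_{\rm all}(D)\le C_{\rm rand}(D)$.

Our networks are structured, unlike the random ensemble of [1]. For a prescribed $\Psi$ we prove only upper bounds.

## III. ANALYSIS

**Outline**: Section III-A proves the upper bounds. Section III-B partitions input blocks into cells of the required shape. Section III-C turns a partition into a network with a single measurement function, and Section III-D proves Theorem 1.2.

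We use one observation throughout. Two feasible laws in (2) or (3) can be mixed by including the mixing variable in $U$. This averages the distortions and conditional entropies and preserves the other constraints. Also, $U=V=V'$ is feasible at $D=0$. Hence $F_{\rm rand}$ and $F_{\rm all}$, like $F_0$, are finite and convex, and therefore continuous for $D>0$.

### A. Upper bounds

Put $I_n=I(\bar V;\bar Y)$. Since the noise is memoryless, $I_n\le nC_W$, and $I_n\le nI(Z;Y)$ for a fixed $\Psi$. It therefore suffices to show $kF(D+o(1))\le I_n+\ln2$ for the relevant $F$. If $P_e^{\rm rand}\to0$, then $E\rho(\bar V,\bar V')\le D+o(1)$. Shannon's converse [5] now gives the bound in (a).

**Random ties**: Let $W$ be singular. Then $W^n(\bar y|\bar x)\in\{0,w(\bar y)\}$ for some function $w$. So $A_{\bar Y}$ is the set of inputs with positive likelihood, and it contains $\bar V$. This gives

$$H(\bar V'|\bar Y)=E\ln|A_{\bar Y}|\ge H(\bar V|\bar Y). \tag{4}$$

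Entropy is at most cross-entropy, so

$$H(\bar Y|\bar V')\le -E\ln W^n(\bar Y|\bar x(\bar V'))=-E\ln w(\bar Y)=H(\bar Y|\bar V).$$

Together these inequalities give

$$H(\bar V')=H(\bar Y)-H(\bar Y|\bar V')+H(\bar V'|\bar Y)\ge H(\bar V)=kH(V).$$

Let $J$ be an independent uniform index and set $U=(\bar Y,J)$. Then $V_J-U-V'_J$ is a Markov chain with distortion at most $D+o(1)$, and $H(V'_J)\ge H(V)$. By subadditivity and (4), both $H(V_J|U)$ and $H(V'_J|U)$ are at least $H(V)-I_n/k$.

If $P$ is uniform, the posterior of $\bar V$ is uniform on $A_{\bar Y}$, so the additional constraint in (2) holds too. Thus $kF_{\rm rand}(D+o(1))\le I_n$.

**Worst-case ties**: We need a lower bound on the diameter of a set.

**Lemma 3.1.** *If $\bar V$ has any law $\mu$ whose support has normalized Hamming diameter at most $D$, then*

$$\frac1k\sum_{i=1}^kE\,\Delta\big(\mu(\cdot|V_1,\dots,V_{i-1})\big)\le D .$$

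*Proof.* Given laws $Q,Q'$ on $\mathcal V$, consider the bipartite graph joining $v$ to $v'$ whenever $v\ne v'$. Weight its two sides by $Q$ and $Q'$. A vertex cover either contains a whole side or omits only the two copies of one letter. By the max-flow min-cut theorem, some coupling of $Q$ and $Q'$ therefore has disagreement probability at least

$$\min\{1,\,2-\max_v(Q(v)+Q'(v))\}\ \ge\ \tfrac12\big(\Delta(Q)+\Delta(Q')\big).$$

The inequality uses the concavity of $\min\{1,\cdot\}$.

Generate two copies of $\bar V$ one coordinate at a time, applying this coupling to their current conditional laws. Both copies have law $\mu$. Their expected distance is at least the stated average and at most $D$. ∎

Now let $W$ be singular and $\rho$ be Hamming. Let $B$ indicate that all of $A_{\bar Y}$ is at distance less than $D$ from $\bar V$. Given $\bar Y$ and $B=1$, the support of $\bar V$ has diameter at most $D$. Set $U=(\bar Y,B,J,V_1,\dots,V_{J-1})$. Lemma 3.1 and the chain rule give

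$$E\,\Delta(P_{V_J|U})\le D+P_e^{\rm all},\qquad kI(V_J;U)=I(\bar V;\bar Y,B)\le I_n+\ln 2 .$$

This proves the upper bound in (c).

### B. Partitions and the method of types

**Typical sets**: Fix a law of $(U,V)$ and let the length $b$ tend to infinity. We use the following facts from [5, Ch. 2], with error terms uniform over typical $u$.

- Typical sequences $u$ have total probability $1-o(1)$.
- Given a typical $u$, the conditionally typical set $T_V(u)$ has probability $1-o(1)$. Each member $v$ has conditional probability $e^{-b(H(V|U)+o(1))}$, and $(u,v)$ has joint type $P_{UV}+o(1)$.
- The union $G$ of these sets satisfies $P^b(G)\to1$ and $|G|\le e^{b(H(V)+o(1))}$.
- For any law $Q$ and any $\eta>0$, sets of at most $e^{b(H(Q)-\eta)}$ sequences have uniformly vanishing $Q^b$-probability.

**Lemma 3.2.** *Suppose $r>F_{\rm rand}(D)$. There is $D'<D$ such that, for all large $b$, $\mathcal V^b$ has a partition into at most $e^{br}$ cells with the following property. The expected distortion from $\bar V\sim P^b$ to a uniform point of its cell is at most $D'$.*

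*For Hamming distortion and $r>F_{\rm all}(D)$, the same holds with the farthest point of the cell in place of a uniform one.*

*Proof.* By continuity, choose a law for (2) or (3) that is feasible at some $D_1<D$ and whose rate $r_0$ is less than $r$. Fix a small $\epsilon>0$.

We form cells greedily, in the manner of Feinstein [13]. A sequence is *free* if it belongs to no cell yet. A typical $u$ is *useful* if the free part of $T_V(u)$ has conditional probability at least $\epsilon/3$. That part then has at least $e^{b(H(V|U)-o(1))}$ members.

While the free sequences have $P^b$-probability at least $\epsilon$, averaging shows that the useful $u$ have probability at least $\epsilon/3$. Once the free probability falls below $\epsilon$, we put all free sequences into one last cell. This cell adds at most $\epsilon\rho_{\max}$ to the expected distortion. There are three cases.

*Farthest point.* At each step choose a useful $u$, and make the free part of $T_V(u)$ a cell. This creates at most $e^{b(I(V;U)+o(1))}$ cells.

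Consider two members of a cell, on the $b_a$ positions where $u$ equals $a$. Each carries a fixed most likely letter of $P_{V|U=a}$ on $b_a\max_vP(v|a)+o(b)$ of those positions. They therefore disagree on at most $b_a\Delta(P_{V|U=a})+o(b)$ of them. Summing over $a$, the diameter is at most $D_1+o(1)$.

*Uniform point, uniform $P$.* Use the same procedure, and let $\mu$ be uniform on the cell built from $u$. The size of the cell implies $D_{KL}(\mu\|P^b_{V|U}(\cdot|u))=o(b)$. By superadditivity of divergence from a product law and Pinsker's inequality, the marginals $\mu_i$ are on average $o(1)$-close to $P_{V|U}(\cdot|u_i)$. Given the cell, the input and the uniform point are independent with law $\mu$. Their expected distortion is thus at most $D_1+o(1)$.

*Uniform point, nonuniform $P$.* Mix in, with small weight, the law in which $U$ is constant and $V'$ is uniform. After slightly increasing $D_1$, we then have $H(V')>H(V)$ and $r_0<H(V)$. Choose $r_1$ with $r_0<r_1<\min\{r,H(V)\}$, and put $L=\lceil e^{b(H(V)-r_1)}\rceil$. Note that

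$$0<H(V)-r_1<\min\{H(V|U),H(V'|U)\}. \tag{5}$$

Each cell will have a *core* of $L$ sequences in $G$ and $bL$ *fillers* outside $G$. There are then at most $|G|/L\le e^{b(r_1+o(1))}$ steps.

At any step, let $S$ consist of $G$ and all earlier fillers. Since $|S|\le(b+1)|G|$ and $H(V')>H(V)$, we have $P_{V'}^b(S)=o(1)$. By Markov's inequality, some useful $u$ satisfies $P^b_{V'|U}(S|u)\le1/2$. By (5), we can choose a core $K$ of $L$ free members of $T_V(u)$.

Define $f(v')=E[\rho(\bar V,v')\mid \bar V\in K]$. Under $P^b_{V'|U}(\cdot|u)$, this is an average of $b$ independent bounded terms. Its mean is at most $D_1+o(1)$, because $K\subseteq T_V(u)$ and $V-U-V'$ is Markov. Hence the set

$$\{v'\in T_{V'}(u)\setminus S:\ f(v')\le D_1+\epsilon\}$$

has conditional probability at least $1/3$. By (5) it has at least $bL$ members, and we take $bL$ of them as the fillers.

The input is a filler with probability at most $1-P^b(G)=o(1)$. A uniform point of such a cell is a filler with probability $b/(b+1)$. The expected distortion is therefore at most $D_1+\epsilon+\epsilon\rho_{\max}+o(1)$.

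In each case a small enough $\epsilon$ completes the proof. ∎

### C. From partitions to networks

**Blocks**: A general block code uses a different function for each output, but we are allowed only one. We obtain the variety from the order of the arguments.

Let $q$ be a large prime, $m=q^2$ and $b=\lceil Rm\rceil$. A *block* consists of $b+5q$ inputs, divided into

- *data* $v\in\mathcal V^b$,
- a *tag* $\tau\in\mathcal V^{3q}$, and
- a *selector* $s\in\mathcal S=\mathcal V^q\times\mathcal V^q$.

The group $\mathbb Z_q^2$ acts on $\mathcal S$ by rotating the two halves. The block has the $m$ measurements

$$X_g=\Psi(v,\tau,gs),\qquad g\in\mathbb Z_q^2 .$$

Each reads every input of the block once. Call $s$ *generic* if neither half is constant, which has probability tending to one. Since $q$ is prime, the $m$ rotations of a generic selector are distinct.

**Lemma 3.3.** *Let $Rr<C_W$, and let $\mathcal V^b$ be partitioned into at most $e^{br}$ cells. For each statement below there is a $\Psi$ for which it holds with probability tending to one as $q\to\infty$.*

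*(i) The ML set of the block is the product of the true cell with a set of tag–selector pairs.*

*(ii) Suppose $W$ is nonsingular, $r<H(V)$, and one point of each cell is designated its center. Then the data of every ML estimate is the center of the true cell.*

*Proof.* Choose $P_X$ with full support and a number $\theta$ such that $Rr<\theta<I(X;Y)$. Let $Q$ be the corresponding output law, and let $j(v)$ be the cell of $v$. Draw a table of entries $\psi(j,s)$ i.i.d. from $P_X$.

For (i), put $\Psi(v,\tau,s)=\psi(j(v),s)$. For (ii), fix a surjection $\tau\mapsto(s_\tau,x_\tau)$ onto $\mathcal S\times\mathcal X$ and put

$$\Psi(v,\tau,s)=\begin{cases}x_\tau,& v\text{ is a center and }s=s_\tau,\\ \psi(j(v),s),&\text{otherwise.}\end{cases} \tag{6}$$

A block whose data is a center can thus overwrite one table entry. Call such a block *central* and any other block *ordinary*. In (i), all blocks count as ordinary. In (ii), the true block is ordinary with probability tending to one, because $r<H(V)$.

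Fix an ordinary true block with generic selector $s$. Over the table and the noise, the pairs $(X_g,Y_g)$ are i.i.d. So with probability tending to one the true likelihood exceeds $e^{m\theta}Q^m(\bar Y)$. By Markov's inequality, a word independent of $\bar Y$ reaches this level with probability at most $e^{-m\theta}$.

Two kinds of candidates have words independent of $\bar Y$: those in a wrong cell, and ordinary ones whose selector lies outside the orbit of $s$. A word is determined by the cell, tag, selector and central status. These take at most $2e^{br}|\mathcal V|^{5q}=e^{m(Rr+o(1))}$ values. A union bound therefore excludes both kinds from the ML set. This proves (i), since there the word depends on $v$ only through its cell.

For (ii), it remains to exclude ordinary candidates in the true cell with selector $hs$, $h\in\mathbb Z_q^2$. Such a candidate has word $(X_{g+h})_g$. Nonsingularity provides $x_0,x_1,y_0$ with

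$$0<W(y_0|x_0)<W(y_0|x_1).$$

Suppose some $g$ has $X_{g+h}=x_0$ and $Y_g=y_0$. A central candidate with the same cell and selector can change just this coordinate to $x_1$. That multiplies the likelihood by a factor greater than one. The maximum likelihood is positive, so the ordinary candidate is not a maximizer.

For $h=0$ there are $m$ independent trials for such a $g$, each with success probability $P_X(x_0)W(y_0|x_0)$. For $h\neq0$ there are at least $m/3$ disjoint pairs $\{g,g+h\}$, each with success probability $P_X(x_0)Q(y_0)$. So the probability that some $h$ has no suitable $g$ is at most $me^{-\Omega(m)}$.

Finally, fix a table whose failure probability is at most the average. ∎

**Proof of Theorem 1.1**: Section III-A gave the upper bounds. Let $F$ be the relevant function, let $R<C_W/F(D)$, and choose $r>F(D)$ with $Rr<C_W$.

For (b) and (c), combine Lemma 3.2 with Lemma 3.3(i).

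For (a), convexity gives $F_0(D)<H(V)$, so we may take $r<H(V)$. The rate-distortion theorem [5] supplies at most $e^{br}$ codewords with expected distortion at most some $D'<D$. Assign each sequence to a nearest codeword, and each codeword to itself. Apply Lemma 3.3(ii) with the codewords as centers.

Tags and selectors form a vanishing fraction of a block. In all three cases we can therefore fix $q$ so that the expected block distortion, under the relevant tie rule, is below $D$. Take $N$ disjoint copies of the block. This network is location-regular, with $c=b+5q$ and rate at least $R$. Its ML set is the product of the ML sets of its blocks. The law of large numbers gives vanishing error as $N\to\infty$. ∎

### D. Vanishing noise

If $n\delta_n\to0$, then with probability tending to one nothing is flipped and the ML set is the noiseless one. So Theorem 1.2(b) follows from Theorem 1.1(b).

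For (a), disjoint blocks no longer suffice, since almost all of them may see no noise. We link the blocks so that a central block in an ML estimate forces its neighbors to be central too.

**Construction**: Choose $r$ with $F_0(D)<r<H(V)$ and $Rr<\ln2$. Take cells and centers as in the proof of Theorem 1.1(a), and fix a small $\epsilon>0$.

By [14], for some $\alpha>0$ and all large even $N$, there is a cubic graph on $N$ vertices in which every set $S$ with $|S|\le N/2$ has at least $\alpha|S|$ outgoing edges. Put a block at each vertex.

Tags now map onto triples $(w_\tau,s_\tau,x_\tau)\in\{0,1\}\times\mathcal S\times\{0,1\}$. Each block receives a *label* $(j,w)$, where $j$ is its cell and $w$ is defined as follows.

- An ordinary block has $w=1$ if some neighbor is central, and $w=0$ otherwise.
- A central block has $w=w_\tau$.

Use (6) with a binary table $\psi(j,w,s)$. Each measurement reads its own block and the three neighboring blocks. The network is location-regular, with a single $\Psi$, $c=4(b+5q)$ and $n=Nm$.

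**Clean blocks**: Consider the word of an ordinary block with label $(j,0)$ and generic selector $s$. Call it *isolated* if it differs in at least two coordinates from

- every word with another label, and
- every ordinary word whose selector is outside the orbit of $s$.

For a uniformly random table, the word is uniform and independent of each of these competitors. It fails to be isolated with probability at most $4e^{br}|\mathcal V|^{5q}(m+1)2^{-m}$, which tends to zero.

Call a true block *clean* if it and its neighbors are ordinary, its selector is generic, its word is isolated, and at most one of its measurements is flipped. Fix a large $q$, then a table, then a small $\delta_0$, so that each block is clean with probability at least $1-\epsilon$ for all $\delta_n\le\delta_0$.

**Central blocks spread**: ML minimizes the total Hamming distance to $\bar Y$. Any word that a block can produce can also be produced by a central block, whose word does not depend on its neighbors. Some all-central input therefore attains the minimum distance in every block simultaneously. It follows that every ML estimate does so.

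In a clean block this minimum is zero, since a central block can overwrite one coordinate. By isolation, every ML estimate gives a clean block its true label $(j,0)$. Two conclusions follow for every ML estimate.

1. *A clean block with one flip is central.* Isolation excludes ordinary words with a selector outside the true orbit. Those with a selector inside it are permutations of the true word, so their Hamming weight differs from that of the received word.
2. *A clean block next to a central block is central.* Otherwise its label would have $w=1$.

Hence, if a connected component of clean blocks contains a flip, every ML estimate returns the correct center throughout that component.

**A large component**: Cleanliness depends only on a block, its noise and its neighbors. By Chebyshev's inequality, at most $2\epsilon N$ blocks are unclean with probability tending to one.

By expansion, any union of clean components of size at most $N/2$ then has size at most $6\epsilon N/\alpha$. If every component had size at most $N/2$, adding them one at a time would give a union of size in $(6\epsilon N/\alpha,\,12\epsilon N/\alpha]$. This is impossible for small $\epsilon$. So one component has more than $N/2$ blocks, and it misses at most $(2+6/\alpha)\epsilon N$ blocks.

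Condition on the input and on the set of blocks with two or more flips. This determines the large component. Its blocks are then independently free of flips, each with probability

$$\frac{1-\delta_n}{1-\delta_n+m\delta_n}\le\frac1{1+m\delta_n}.$$

So it contains no flip with probability at most $(1+m\delta_n)^{-N/2}$, which vanishes when $n\delta_n\to\infty$.

With probability tending to one, every ML estimate therefore has distortion at most

$$D'+\rho_{\max}\big((2+6/\alpha)\epsilon+5q/b\big)+o(1).$$

This is below $D$ for small $\epsilon$ and large $q$, which proves Theorem 1.2. ∎

## IV. SOME RESULTS

**Binary inputs**: Let $P$ be Bernoulli$(p)$ with $0<D<p\le1/2$, and let $\rho$ be Hamming. Write $h$ for the binary entropy and $D^*=(1-\sqrt{1-2D})/2$. Then

$$F_0=h(p)-h(D),\qquad F_{\rm rand}=h(p)-h(D^*),\qquad F_{\rm all}=h(p)-h(D/2).$$

The first formula is classical. The third holds because, on two letters, $\Delta$ is twice the Bayes error.

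For the second, let $a$ and $a'$ be the probabilities of $V=1$ and $V'=1$ given $U$. The distortion is $E[a(1-a)+a'(1-a')+(a-a')^2]$, so one of the first two terms has mean at most $D/2$. The series

$$h(a)=\ln2-\sum_{i\ge1}\frac{(1-2a)^{2i}}{2i(2i-1)}$$

shows that $h$ is concave and increasing in $a(1-a)$. One of the two conditional entropies is therefore at most $h(D^*)$. Equality holds when $V$ and $V'$ are independent observations of a suitable binary $U$ through a binary symmetric channel with crossover probability $D^*$.

**Evaluating the bounds**: For fair bits and binary measurements, the rates $k/n$ are as follows.

| $D$ | Bound of [1], any $\Psi$ | No noise, worst ties | No noise, random ties | Flip probability $\delta\downarrow0$ |
|---|---|---|---|---|
| 0.10 | $\le1$ | 1.40 | 1.42 | 1.88 |
| 0.25 | $\le1$ | 2.19 | 2.51 | 5.30 |
| 0.40 | $\le1$ | 3.60 | 6.69 | 34.4 |

As $D\to1/2$, the ratio of the last column to the preceding one is asymptotic to $1/(1-2D)$.

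**Pools of three**: The effect already appears in a very small design. Split fair bits into disjoint pools of three. Let a pool with sum $0,1,2,3$ read positive with probability $0,\delta,1-\delta,1$ respectively. For $0<\delta<1/2$, ML returns $111$ or $000$, and its distortion at rate 3 is $(1+\delta)/4$. At $\delta=0$ the channel is singular. By Theorem 1.1(b), no network of rate 3 then achieves a distortion below $0.287$, whatever its measurement function.

**Worst-case ties beyond Hamming distortion**: The natural extension of (3) replaces $\Delta(Q)$ by $\Delta_\rho(Q)$, the largest expected distortion over couplings of $Q$ with itself. This extension does not give the capacity in general, even for a metric. The example uses Shannon's pentagon code [15].

Let $V=(A,T)$ be uniform on $\mathbb Z_5\times\{1,\dots,M\}$. Give distinct letters the distance $3+\phi(A-A')$, where $\phi(0)=0$, $\phi(\pm1)=1$ and $\phi(\pm2)=-1$. These distances lie in $[2,4]$, so they form a metric.

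Partition pairs of inputs by the value of $A_2-2A_1$. Since $\phi(x)+\phi(2x)=0$, each cell has diameter 3. By Lemma 3.3(i) and repetition of blocks,

$$C_{\rm all}(D)\ge \frac{C_W}{\frac12\ln5}>\frac{C_W}{0.81}\qquad\text{for all }D>3 .$$

Now suppose $I(V;U)\le0.85$, so that $H(A|U)>\ln2+0.06$. Put

$$\kappa(U)=\max_a\min\{P_{A|U}(a|U),P_{A|U}(a+1|U)\}.$$

A law on $\mathbb Z_5$ with $\kappa=0$ has at most two atoms. Compactness therefore gives $E\kappa\ge\kappa_0$ for some $\kappa_0>0$ independent of $M$.

Given $U$, couple $A$ with $A'$ by exchanging mass $\kappa$ between the two adjacent letters and otherwise setting $A'=A$. Draw $T'$ afresh from its conditional law given $(A',U)$. Then $\Pr\{V=V'\}$ is at most the best probability of guessing $T$ from $(A,U)$. By Fano's inequality this is at most $(0.85+\ln2)/\ln M$. For large $M$,

$$E\Delta_\rho(P_{V|U})\ge3+2\kappa_0-3\Pr\{V=V'\}>3+\kappa_0 .$$

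At $D=3+\kappa_0$ the extended formula thus predicts a capacity of at most $C_W/0.85$, which the construction above exceeds.
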